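# Dynamical Isometry Turns Training Error into Negative Curvature in Wide Residual Networks with Smooth Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a mechanism by which dynamical isometry makes nonlinear residual networks (ResNets) trainable. The networks have depth $L$, width $N\gtrsim L^2\log L$, and Gaussian or orthogonal initial weights with variance of order $1/(NL)$. We show that the Jacobian stays well conditioned on most directions, at every input, after any weight update whose effective rank is a small multiple of $N$. For $n$ linearly independent inputs, $N\gtrsim nL$, and an activation function with two bounded derivatives, any remaining training error then forces $N/2$ negative eigenvalues on the Hessian of the loss. In this setting, add a quadratic penalty of any strength $\lambda$, centered at the initialization or at zero. For tanh, sigmoid or softplus, every local minimum in the whole parameter space has residuals $O(\lambda)$, uniformly in depth and width. For the other activation functions, minima of bounded objective value have residuals $O(\sqrt\lambda)$ as $\lambda\to0$. Finally, we remove the independence assumption for very deep Gaussian tanh ResNets in the feature learning scaling, with $N\ge L^3$ and a fixed linear embedding. For any distinct inputs and any labels, gradient descent with small steps and a weak penalty towards the initialization converges from almost every nearby starting point, and its final residuals vanish as $L\to\infty$. We neither linearize the network nor assume that training converges. We do not bound the number of steps.

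## I. Introduction

A network is dynamically isometric when the singular values of its input-output Jacobian stay of order one as the depth grows [2, 3]. Tarnowski, Warchoł, Jastrzębski, Tabor and Nowak [1] found that the limiting singular value density of a ResNet has this property for any activation function, once the weight variance is scaled as $1/(NL)$. The purpose of such a calculation is to explain learning. In [1] that last step is made by experiment.

There are two obstacles to making it by proof. The calculation concerns random weights, whereas trained weights depend on the data and on each other. It also describes only the bulk of the spectrum. A gradient probes a single direction of the Jacobian, and an update of rank one can annihilate that direction without changing the limiting density. It is thus unclear why the bulk should matter once the features start to move.

We show that the bulk matters because it controls the *second* derivative of the loss. Training can destroy the few directions that carry the gradient, but most other directions survive. Each survivor is a free channel, along which an early layer can send information about a badly fitted example to the later layers. Opening this channel at both ends lowers the loss at second order. A state with vanishing gradient and large error is therefore unstable.

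### A. Related work

The freeness assumptions behind Jacobian spectra at initialization were justified for feedforward networks in [4, 5]. Zhang et al. [6] bound the forward and backward passes of scaled ResNets at and near initialization. Their convergence theorem, like those of [7, 8], concerns the regime in which the features barely move.

In the feature learning scalings of [9–11], and in related mean field limits, less is known. Global optimality has been proved assuming that training converges [12–15], for small initial loss [16], and for one trained hidden layer on top of fixed features [17]. Recent work treats the large-scale limit over a fixed number of steps [18], convergence of gradient descent towards stationary points [19], and Langevin dynamics in the standard parametrization [20].

Experiments and random matrix models have long suggested that critical points of high loss are saddles [21, 22]. For linear ResNets, Hardt and Ma [23] proved that all critical points near the identity are global minima. Shamir [24] and Kawaguchi and Bengio [25] showed that local minima of networks with one residual unit are at least as good as linear predictors.

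The closest result to ours is that of Yun, Sra and Jadbabaie [26]. In a deep ResNet, they show that a critical point is either as good as a linear predictor or a strict saddle, under geometric conditions at that point. These require a direction which the later blocks do not read at all. Full-rank square weights, such as those of [1], leave no such direction. We take the idea of perturbing along an unused direction from [24, 26] and from Haeffele and Vidal [27]. Our contribution is to replace its assumed existence by a theorem on dynamical isometry.

Other landscape results for deep networks assume nondegeneracy at the critical point [28], or use a special activation function and regularizer [29]. Width alone does not exclude bad local minima [30]. Our use of a thin slab of layers as a control has a precedent in [31].

### B. Our results

1. **Isometry survives** (Theorem 1). For $N\gtrsim L^2\log L$, the Jacobian has bounded distortion on most directions. This holds simultaneously for all inputs, all activation functions with $|\phi'|\le1$, and all updates of small effective rank.
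2. **Error forces negative curvature** (Theorem 2). Suppose also that the $n$ inputs are linearly independent, $N\gtrsim nL$, and $\phi''$ is bounded. After any such update, $N/2$ eigenvalues of the Hessian lie below a negative multiple of the largest residual.
3. **Regularized minima fit the data** (Theorem 3). Under the same assumptions, with $|\phi''|\lesssim|\phi'|$, every local minimum has residuals $O(\lambda)$. The required width does not depend on $\lambda$, the labels or the loss.
4. **Arbitrary data** (Theorem 4). For very deep Gaussian tanh networks with $N\ge L^3$, distinct inputs suffice to obtain negative curvature throughout a large ball. Regularized gradient descent then reaches residuals that vanish with depth. Only a linear embedding is kept fixed.

### C. Structure of the paper

Section II defines the model and shows the mechanism in the case of perfect isometry. Section III studies the Jacobian after training, and Section IV derives the consequences for the loss surface. Section V treats arbitrary data. Section VI comments on the assumptions and Section VII concludes. Auxiliary estimates are proved in the appendices.

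## II. The model

We use the residual blocks of [1], between a linear input layer and a linear output layer:
$$
x^0=\sqrt N\,U\xi,\qquad h^l=W^lx^{l-1}+b^l,\qquad x^l=x^{l-1}+\phi(h^l),\qquad f=\frac{Vx^L}{\sqrt N}. \tag{1}
$$
Here $\xi\in\mathbb R^d$, $x^l\in\mathbb R^N$ and $f\in\mathbb R^{d'}$. The parameters are $\theta=(U,W^l,b^l,V)$. When $U$ and $V$ have entries of variance $1/N$, the weights scale with width as in the maximal update parametrization [9].

We write $|\cdot|$ for Euclidean norms, including that of $\theta$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Products of vectors are entrywise unless marked by a dot or a transpose.

The reference point $\theta_0$ has independent matrices $W_0^l$. They either have i.i.d. $\mathcal N(0,\sigma^2/(NL))$ entries, or equal $\sigma/\sqrt L$ times Haar orthogonal matrices. We assume $\sigma\ge0$ and $L\ge36\sigma^2$. The other components of $\theta_0$ are arbitrary.

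Given inputs $\xi_1,\dots,\xi_n$ and nonnegative $C^2$ losses $\ell_j$, we set
$$
E(\theta)=\sum_{j=1}^n\ell_j(f_j),\qquad F(\theta)=E(\theta)+\frac\lambda2|\theta-\theta_0|^2,\qquad r_j=\nabla\ell_j(f_j), \tag{2}
$$
where $\lambda>0$ and a subscript $j$ means evaluation at $\xi_j$. The penalty pulls towards the initialization [32]. The choice $\theta_0=0$, with $\sigma=0$, gives ordinary weight decay.

We call $r_j$ the residual. For the square loss it is $f_j-y_j$. For cross-entropy, $|r_j|<1/2$ implies that example $j$ is classified correctly.

Let $\kappa$ be the smallest distance from an input $\xi_j$ to the span of the others. Section IV assumes $\kappa>0$, that is, linear independence. The $\xi_j$ may be the outputs of a frozen nonlinear first layer, as in [6, 8, 17].

Put $W^{L+1}=V$. Backpropagation then reads
$$
\delta^{L+1}=\frac{r}{\sqrt N},\qquad p^l=\sum_{k=l+1}^{L+1}(W^k)^T\delta^k,\qquad \delta^l=\phi'(h^l)\,p^l,\qquad \nabla_{W^l}E=\sum_j\delta_j^l(x_j^{l-1})^T. \tag{3}
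$$

### A. Relevance of the Jacobian for the loss surface

The mechanism is easiest to see at $\theta_0=0$, where the isometry is perfect. The following argument is in the spirit of [26, 27].

**Proposition 1.** *Let $\theta_0=0$, let $\phi$ be any function, and let $N>n(L+1)$. Every local minimum of $F$ satisfies $\|\sum_jr_j\xi_j^T\|\le\lambda$. If $\kappa>0$, it follows that $\max_j|r_j|\le\lambda/\kappa$.*

*Proof.* At a local minimum, each weight matrix vanishes on the orthogonal complement of its $n$ inputs. Otherwise, shrinking that part would lower the penalty and leave $E$ unchanged.

Take a unit vector $v$ orthogonal to all $x_j^l$. Then $W^lv=0$, $Vv=0$ and $v^TU=0$. For unit vectors $a,c$, replace $U$ by $U+tva^T$ and $V$ by $V-tcv^T$. No pre-activation changes. The output $f_j$ changes by $-t^2(a\cdot\xi_j)c$, and the penalty grows by $\lambda t^2$. Hence $c^T(\sum_jr_j\xi_j^T)a\le\lambda$.

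For the last claim, apply the matrix to the basis dual to $(\xi_j)$, whose vectors have length at most $1/\kappa$. ∎

For $\sigma>0$ the blocks read every direction. A signal sent along $v$ is then multiplied by the Jacobian and excites the nonlinearity of every layer. We must control both effects.

## III. Spectral properties of the Jacobian after training

For diagonal matrices $D^1,\dots,D^L$, which we call gates, define
$$
J_l=(\mathbf 1+D^lW^l)\cdots(\mathbf 1+D^1W^1),\qquad J_0=\mathbf 1 .
$$
With $D^l=\operatorname{diag}\phi'(h^l)$ this is $\partial x^l/\partial x^0$. Trained gates depend on the initial weights in an unknown way, so we treat all gates at once.

We measure an update by its effective rank
$$
\mathcal R(\theta)=\sum_{l=1}^L\sum_{i=1}^N\min\{1,\;L^3s_i(W^l-W_0^l)^2\},
$$
where $s_i$ denotes the $i$-th singular value. By Weyl's inequality, any decomposition $W^l-W_0^l=A^l+B^l$ gives
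$$
\mathcal R(\theta)\le\sum_l\operatorname{rank}A^l+L^3\sum_l\|B^l\|_F^2. \tag{4}
$$

**Theorem 1.** *For $\sigma\ge0$ and $\eta\in(0,1)$ there are constants $C,K\ge1$ and $\varepsilon>0$ with the following property. If $N\ge CL^2\ln(2L)$, then with probability at least $1-(L+1)e^{-N/2}$, for all gates with $\|D^l\|\le1$ and all $\theta$ with $\mathcal R(\theta)\le\varepsilon N$, there is a subspace $S\subset\mathbb R^N$ of codimension at most $\eta N$ such that*
$$
\frac{|v|}K\le|J_lv|\le K|v|,\qquad |W^lJ_{l-1}v|\le\frac{K|v|}{\sqrt L}\qquad(v\in S,\ 1\le l\le L). \tag{5}
$$

In particular, all but $2\eta N$ singular values of the Jacobian lie in $[1/K,K]$, at every input. By (3) and (4), the region $\mathcal R\le\varepsilon N$ contains the first $\varepsilon N/(nL)$ steps of gradient descent on $E$ from $\theta_0$, at any learning rate. If $nL\le\varepsilon N$, it also contains every critical point of $F$, however distant.

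### A. Fixed gates

Let $\mathcal G$ be the event that $\|W_0^l\|\le3\sigma/\sqrt L$ for all $l$. Its probability is at least $1-Le^{-N/2}$, because a standard Gaussian $N\times N$ matrix has norm above $2\sqrt N+t$ with probability at most $e^{-t^2/2}$ [33]. Both ensembles also satisfy (Appendix A)
$$
\mathbb E\exp\operatorname{Tr}(W_0^lM)\le\exp\Big(\frac{3\sigma^2}{2NL}\|M\|_F^2\Big) \tag{6}
$$
for every fixed matrix $M$. Put $\Gamma=e^{72\sigma^2}$.

**Lemma 1.** *Let $W^l=W_0^l$, fix deterministic gates with $\|D^l\|\le1$, and let $K\ge1$. On $\mathcal G$, outside an event of probability at most $\exp(-N^2/(72\sigma^2\Gamma K^2))$, there is a subspace of codimension at most $3\Gamma N/K^2$ on which $|v|/K\le|J_lv|\le K|v|$ for all $l$.*

*Proof.* The case $\sigma=0$ is trivial. In general we discard directions as soon as they become distorted, and charge each of them to a potential.

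Let $S_0=\mathbb R^N$. Given $S_{l-1}$, let $S_l$ be spanned by those right singular vectors of $J_l|_{S_{l-1}}$ whose singular values lie in $[1/K,K]$. Put $d_l=\dim S_{l-1}-\dim S_l$. For an injective map $A$ with pseudoinverse $A^+$, define
$$
\Phi(A)=\|A\|_F^2+\|A^+\|_F^2=\sum_i(s_i^2+s_i^{-2}).
$$
Let $\Phi_l=\Phi(J_l|_{S_l})$, so that $\Phi_0=2N$.

Write $A=J_{l-1}|_{S_{l-1}}$, $X=D^lW_0^l$ and $Y=\mathbf 1+X$. On $\mathcal G$ we have $\|X\|\le\alpha:=3\sigma/\sqrt L\le1/2$. Each discarded direction contributes at least $K^2$ to $\Phi(YA)$, so $\Phi_l+K^2d_l\le\Phi(YA)$.

The first part of $\Phi(YA)$ satisfies
$$
\|YA\|_F^2\le(1+\alpha^2)\|A\|_F^2+2\operatorname{Tr}(XAA^T).
$$
For the second part, the pseudoinverse is the left inverse of least Frobenius norm, so $\|(YA)^+\|_F\le\|A^+Y^{-1}\|_F$. The Neumann series gives
$$
\|Y^{-1}Y^{-T}-\mathbf 1+X+X^T\|\le(1-\alpha)^{-2}-1-2\alpha\le8\alpha^2 .
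$$
With $q=1+8\alpha^2$ and $M=AA^T-(A^+)^TA^+$, we obtain on $\mathcal G$
$$
\Phi_l+K^2d_l\le q\,\Phi_{l-1}+2\operatorname{Tr}(D^lW_0^lM). \tag{7}
$$

The matrix $M$ depends only on earlier layers, and
$$
\|M\|_F^2=\sum_i(s_i^2-s_i^{-2})^2\le K^2\Phi_{l-1}.
$$
Define $\zeta_l=2q^{-l}\operatorname{Tr}(D^lW_0^lM)$ if $\Phi_{l-1}\le3\Gamma N$, and $\zeta_l=0$ otherwise. By (6), these are conditionally sub-Gaussian martingale differences with variance proxy $36\sigma^2\Gamma K^2/L$. By the maximal Azuma inequality, all their partial sums are at most $N$, outside an event of the stated probability.

Since $q^L\le\Gamma$, induction on $l$ using (7) now gives
$$
q^{-l}\Phi_l+K^2\sum_{k\le l}q^{-k}d_k\le3N .
$$
Indeed, this bound at one step implies $\Phi_l\le3\Gamma N$, so the next increment is not truncated. Thus $\sum_ld_l\le3\Gamma N/K^2$, and $S_L$ is the required subspace. ∎

### B. Arbitrary gates and trained weights

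The failure probability in Lemma 1 is exponentially small in $N^2$, while the gates have only $NL$ entries. This allows a union bound.

*Proof of Theorem 1.* Put
$$
K_0^2=\frac{12\Gamma}{\eta},\qquad t=\frac1{8K_0^3L^{3/2}},\qquad \varepsilon=\frac{\eta}{128K_0^6}.
$$
Consider the gates $\hat D$ with entries in $t\mathbb Z\cap[-1,1]$. There are at most $(3/t)^{NL}$ of them. Let
$$
\hat J_{l,k}=(\mathbf 1+\hat D^lW_0^l)\cdots(\mathbf 1+\hat D^{k+1}W_0^{k+1}),\qquad \hat J_{k,k}=\mathbf 1 .
$$
Lemma 1 applies to these products, with the first $k$ gates set to zero. We use the constant $K_0$ for $k=0$ and $K_0\sqrt L$ for $1\le k\le L$. The total failure probability on $\mathcal G$ is at most
$$
(L+1)(3/t)^{NL}\exp\big(-N^2/(72\sigma^2\Gamma K_0^2L)\big)\le e^{-N}
$$
when $C$ is large. Off this event, every $\hat D$ has the following subspaces:

- $\hat S_0$, of codimension at most $\eta N/4$, on which $|v|/K_0\le|\hat J_{l,0}v|\le K_0|v|$;
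- $\hat S_k$ for $k\ge1$, of codimension at most $\eta N/(4L)$, on which $|\hat J_{l,k}v|\le K_0\sqrt L\,|v|$.

Now let $D$ and $\theta$ be given, and choose $\hat D$ with $\|D^l-\hat D^l\|\le t$. Let $T_l$ be spanned by the right singular vectors of $W^l-W_0^l$ with singular value at most $t$. The codimensions of the $T_l$ sum to at most $\mathcal R(\theta)/(L^3t^2)\le\eta N/2$. On $T_l$, the matrix $P^l=D^lW^l-\hat D^lW_0^l$ has norm at most $2t$.

Writing $v^l=J_lv$, define
$$
S=\{v\in\hat S_0:\ v^{k-1}\in T_k\ \text{ and }\ P^kv^{k-1}\in\hat S_k\ \text{ for }1\le k\le L\}.
$$
These conditions are linear in $v$, so $S$ has codimension at most $\eta N$. We have the identity
$$
v^l=\hat J_{l,0}v+\sum_{k=1}^l\hat J_{l,k}P^kv^{k-1}.
$$
Let $v\in S$, and suppose $|v^k|\le2K_0|v|$ for $k<l$. Then the sum has norm at most $4K_0^2L^{3/2}t|v|=|v|/(2K_0)$. By induction, $|v|/(2K_0)\le|v^l|\le2K_0|v|$ for all $l$.

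Finally, $|W^lv^{l-1}|\le(3\sigma/\sqrt L+t)|v^{l-1}|$. Hence (5) holds with $K=2K_0(3\sigma+1)$. ∎

## IV. Consequences for the loss surface and for learning

In this section $\phi$ is $C^2$, with $|\phi'|\le1$ and $|\phi''|\le\beta$. After a constant rescaling this includes GELU and SiLU. We obtain stronger bounds under the condition
$$
|\phi''|\le\beta|\phi'|, \tag{8}
$$
which holds for tanh, sigmoid, arctan and softplus.

### A. Training error forces negative curvature

Move along a line $\theta+t\dot\theta$, and denote derivatives at $t=0$ by dots. Differentiating (1) twice gives $\ddot x^0=0$ and
$$
\ddot x^l=\ddot x^{l-1}+\phi'(h^l)\big(W^l\ddot x^{l-1}+2\dot W^l\dot x^{l-1}\big)+\phi''(h^l)(\dot h^l)^2 .
$$
Take the scalar product with $p^l$ and sum over $l$. By (3), the terms $p^l\cdot\ddot x^l$ telescope. If $\dot f_j=0$ for all $j$, then $\ddot E=\sum_jr_j\cdot\ddot f_j$, and we find
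$$
\ddot E=\sum_j\Big[\,2\sum_{l=1}^{L+1}\delta_j^l\cdot\dot W^l\dot x_j^{l-1}+\sum_{l=1}^Lp_j^l\cdot\big(\phi''(h_j^l)(\dot h_j^l)^2\big)\Big]. \tag{9}
$$

**Theorem 2.** *There are $C,c>0$ depending only on $\sigma$ with the following property. Let*
$$
N\ge C\big(nL+d'+L^2\ln(2L)\big), \tag{10}
$$
*and assume the event of Theorem 1 with $\eta=1/8$. Take any $n$ inputs with $\kappa>0$, any losses, and any $\theta$ with $\mathcal R(\theta)\le\varepsilon N$ at which some residual is nonzero. Then at least $N/2$ eigenvalues of $\nabla^2E(\theta)$ are at most*
$$
-\frac{c\,\max_j|r_j|}{\kappa^{-1}+\gamma},\qquad\text{where}\quad\gamma=\beta\Big(\sum_{l=1}^{L+1}\|W^l\|^2\Big)^{1/2}.
$$
*Under (8), one may instead take $\gamma=\beta/\sqrt L$.*

*Proof.* Relabel so that $|r_1|$ is largest, and omit the index $1$. Put $\rho^2=\sum_{l=1}^{L+1}|\delta^l|^2$, so that $\rho\ge|r|/\sqrt N$.

Apply Theorem 1 to the gates of this example and write $v^l=J_lv$. Let $S'\subset S$ be defined by the further conditions
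$$
v^l\cdot x_j^l=0\quad(0\le l\le L,\ 1\le j\le n),\qquad Vv^L=0. \tag{11}
$$
By (10), $\dim S'\ge3N/4$.

Choose $a$ with $a\cdot\xi_1=1$, $a\cdot\xi_j=0$ for $j\ne1$, and $|a|\le1/\kappa$. For $v\in S'$ and a number $s>0$, set
$$
\dot U=\frac{va^T}{\sqrt N},\qquad \dot b^l=0,\qquad \dot W^l=-\frac s\rho\,\delta^l(v^{l-1})^T\quad(1\le l\le L+1).
$$
By (11), $\dot W^lx_j^{l-1}=0$ for all $j$. Hence $\dot x_j^l=\dot h_j^l=0$ for $j\ne1$, while $\dot x^l=v^l$ and $\dot h^l=W^lv^{l-1}$. All $\dot f_j$ vanish. Equations (9) and (5) give
$$
\ddot E\le-\frac{2s\rho}{K^2}|v|^2+Q(v),\qquad Q(v)=\sum_{l=1}^Lw^l\cdot(W^lv^{l-1})^2,\qquad w^l=p^l\phi''(h^l).
$$

By (5), the matrix of the quadratic form $Q$ on $S'$ has Frobenius norm at most $(K^2/L)\sum_l|w^l|$. This is at most $K^2\gamma\rho$ in both cases. In general, (3) and the Cauchy–Schwarz inequality give $|w^l|\le\beta|p^l|\le\gamma\rho$. Under (8), we have $|w^l|\le\beta|\delta^l|$ and $\sum_{l\le L}|\delta^l|\le\sqrt L\rho$.

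At most $N/4$ eigenvalues of $Q$ can therefore exceed $2K^2\gamma\rho/\sqrt N$. Removing their eigenvectors leaves a subspace of dimension at least $N/2$. With $s=(\kappa^{-1}+2K^4\gamma)/\sqrt N$, every $v$ in this subspace satisfies
$$
\ddot E\le-\frac{s\rho}{K^2}|v|^2,\qquad|\dot\theta|^2\le\Big(\frac1{N\kappa^2}+s^2K^2\Big)|v|^2\le2s^2K^2|v|^2 .
$$
Thus $\ddot E\le-\rho|\dot\theta|^2/(2sK^4)$. The map $v\mapsto\dot\theta$ is linear and injective, so the min-max principle proves the claim with $c=1/(4K^8)$. ∎

No analogous bound holds for the gradient. Suppose $\phi(0)=0$, and take $U=0$, $V=0$, $b^l=0$ and $W^l=W_0^l$. This point has $\mathcal R=0$, yet every derivative $\partial f_j/\partial\theta$ vanishes there. The theorem thus covers points at which the tangent kernel is zero.

### B. Local minima fit the data

**Theorem 3.** *Assume (10), $\kappa>0$, and the event of Theorem 1 with $\eta=1/8$. Let $\lambda>0$, and let $\theta$ be any point of parameter space with $|\nabla F|\le\lambda/L$ and $\nabla^2F\succeq-\lambda\mathbf 1$. Every local minimum is such a point. Under (8),*
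$$
\max_j|r_j|\le C\lambda\Big(\frac1\kappa+\frac\beta{\sqrt L}\Big). \tag{12}
$$
*Without (8),*
$$
\max_j|r_j|\le C\lambda\Big(\frac1\kappa+\beta\sigma+\beta\|V_0\|\Big)+C\beta\sqrt{\lambda F(\theta)}. \tag{13}
$$
*The constant $C$ depends only on $\sigma$.*

*Proof.* We have $W^l-W_0^l=\lambda^{-1}(\nabla_{W^l}F-\nabla_{W^l}E)$, and $\nabla_{W^l}E$ has rank at most $n$. By (4) and (10), $\mathcal R(\theta)\le(n+1)L\le\varepsilon N$.

Since $\nabla^2E\succeq-2\lambda\mathbf 1$, Theorem 2 gives $\max_j|r_j|\le2\lambda(\kappa^{-1}+\gamma)/c$. This proves (12). For (13), use $\gamma\le\beta(3\sigma+\|V_0\|+|\theta-\theta_0|)$ and $|\theta-\theta_0|^2\le2F(\theta)/\lambda$. ∎

In (12) the activation function enters only through a term that vanishes with depth. In this sense the universality found in [1] has a counterpart in the loss surface.

### C. Gradient descent

The passage from the landscape to the dynamics is standard.

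**Lemma 2.** *Let $\phi$ and the $\ell_j$ be real analytic, and fix $F_*>\inf F$. For every sufficiently small step size and Lebesgue-almost every starting point in $\{F<F_*\}$, gradient descent on $F$ converges to a point of this set at which $\nabla F=0$ and $\nabla^2F\succeq0$.*

*Proof.* The set $\{F<F_*\}$ is open and bounded. For a small step size $t$, the map $g=\mathrm{id}-t\nabla F$ sends it into itself, has invertible differential there, and lowers $F$ by at least $t|\nabla F|^2/2$.

For an analytic function, a bounded gradient descent sequence with this decrease converges [34, Theorem 3.2]. Its limit is a critical point.

For a $C^1$ self-map with invertible differential, the orbits converging to fixed points at which the differential has an eigenvalue of modulus above one start from a null set [35, Theorem 2]. A negative eigenvalue of $\nabla^2F$ gives such an eigenvalue of $Dg$. ∎

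For analytic $\phi$ and $\ell_j$, gradient descent therefore converges from almost every start to a network satisfying (12) or (13). The start can be an arbitrarily small Gaussian perturbation of $\theta_0$.

## V. Arbitrary data in very deep networks

Linearly independent inputs can be fitted by a linear map, so Theorem 3 says that the nonlinear blocks create no traps. We now let the blocks do the fitting. Put $\tau=L^{-1/2}$ and $\varphi=\tanh$, and consider
$$
x^0=\sqrt N\,U\xi,\qquad h^l=G^lx^{l-1}+b^l,\qquad x^l=x^{l-1}+\tau\varphi(h^l),\qquad f=\frac{Vx^L}{\sqrt N}. \tag{14}
$$
Here $U$ is any fixed linear isometry. With $W^l=\tau G^l$, the vectors $x^l/\tau$ obey the block recursion in (1), so Theorem 1 applies with $\sigma=1$.

For $w\in\mathbb R^N$, write $\langle w\rangle=N^{-1}\sum_iw_i$ and $|w|_N=\langle w^2\rangle^{1/2}$. The trained parameters are $\theta=(G^l,b^l,V)$. Gradients, Hessians and the penalty in (2) now refer to the norm
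$$
|\theta|^2=\sum_l\|G^l\|_F^2+\sum_l|b^l|_N^2+\|V\|_F^2 .
$$
This is the depthwise feature learning scaling of [10, 11]. At $\theta_0$, all entries are independent, with law $\mathcal N(0,1/N)$ in $G_0^l$ and $\mathcal N(0,1)$ in $b_0^l$. We take $V_0=0$.

**Theorem 4.** *Fix $d'$ and distinct inputs $\xi_1,\dots,\xi_n$ in the unit ball of $\mathbb R^d$. Let $L$ be sufficiently large and $N\ge L^3$. With probability at least $1-e^{-N/4}$, for all losses and all $\theta$ with $|\theta-\theta_0|^2\le L^{0.498}$ at which some residual is nonzero,*
$$
\lambda_{\min}\big(\nabla^2E(\theta)\big)\le-L^{-0.49}\max_j|r_j| . \tag{15}
$$

**Corollary.** *In this setting, fix analytic losses, let $L$ be sufficiently large, and take $\lambda=L^{-0.495}$. For every sufficiently small step size and almost every start in $\{F<F(\theta_0)+1\}$, gradient descent on $F$ converges to a network with $\max_j|r_j|\le L^{-0.005}$.*

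*Proof of the corollary.* The value $F(\theta_0)=\sum_j\ell_j(0)$ does not depend on $L$. Hence the sublevel set lies in the ball of Theorem 4. The proof of Lemma 2 applies unchanged and gives a limit with $\nabla^2E\succeq-\lambda\mathbf 1$. Now use (15). ∎

The exponents are not optimized. What matters is a gap between two conditions. The first layers remain usable if $\lambda\gg L^{-1/2}$. A termwise bound on the last sum in (9) would require $\lambda\ll L^{-1/2}$. We reconcile the two by finding cancellation in that sum, uniformly over trained weights.

*Proof of Theorem 4.* We work on the events of Theorem 1, with $\eta=1/8$, and of Lemma 3 in Appendix A. Together they have the stated probability, and they include $\|G_0^l\|\le3$. Constants and $o(\cdot)$ terms, taken as $L\to\infty$, depend only on the inputs and on $d'$.

In the variables (14), we normalize backpropagation as
$$
p^L=\sqrt N\,V^Tr,\qquad\delta^l=\varphi'(h^l)p^l,\qquad p^{l-1}=p^l+\tau(G^l)^T\delta^l .
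$$
If all $\dot f_j$ vanish, (9) becomes
$$
\ddot E=\sum_j\Big[\frac{2\,r_j\cdot\dot V\dot x_j^L}{\sqrt N}+2\tau\sum_l\big\langle\delta_j^l\,(\dot G^l\dot x_j^{l-1})\big\rangle+\tau\sum_l\big\langle p_j^l\,\varphi''(h_j^l)(\dot h_j^l)^2\big\rangle\Big]. \tag{16}
$$

Put $\Delta_l=\|G^l-G_0^l\|_F+|b^l-b_0^l|_N$, so that $\sum_l\Delta_l^2\le2L^{0.498}$. We shall also use $|x^l-x^{l-1}|_N\le\tau$ and $|\varphi''|\le2\varphi'$.

*Step 1: choice of an early window.* Define
$$
\rho_j(k)^2=|r_j|^2+\frac1L\sum_{l>k}|\delta_j^l|_N^2,\qquad\rho(k)=\max_j\rho_j(k).
$$
Since $\|V\|^2+\sum_l\|G^l\|^2\le25L$, the Cauchy–Schwarz inequality gives
$$
|p_j^l|_N\le5\sqrt L\,\rho_j(l). \tag{17}
$$

Let $m=\lfloor L^{0.499}\rfloor$ and $M=m\lceil\log_2L\rceil$. Then
$$
\tau\sum_{l\le M}\|G^l\|=o(1). \tag{18}
$$
Hence $|p_j^l|_N\le2|p_j^M|_N$ for $l\le M$. By (17),
$$
\rho(0)^2\le(1+100M)\rho(M)^2\le L\rho(M)^2 .
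$$

Split $(0,M]$ into $\lceil\log_2L\rceil$ windows of length $m$. One of them, $I=(l_0,l_1]$, must satisfy $\rho(l_0)^2\le2\rho(l_1)^2$. Put $\rho=\rho(l_1)$, and relabel so that $\rho=\rho_1(l_1)$. Then
$$
\rho\ge\max_j|r_j|,\qquad\sum_{l\in I}|\delta_j^l|_N^2\le2L\rho^2\quad\text{for all }j. \tag{19}
$$

*Step 2: moving one example.* Define the $n\times n$ matrix
$$
H_{jj'}=\mathbb E\big[\varphi'(g\cdot\xi_j+g_0)\,\varphi'(g\cdot\xi_{j'}+g_0)\big],\qquad(g,g_0)\sim\mathcal N(0,\mathbf 1_{d+1}).
$$
Its least eigenvalue $\mu$ is positive. Indeed, a null vector $(c_j)$ would give $\sum_jc_j\varphi'(g\cdot\xi_j+g_0)\equiv0$. Choosing $g$ with distinct values $g\cdot\xi_j$ and taking the Fourier transform in $g_0$ shows that all $c_j$ vanish.

Varying the biases in $I$ gives
$$
(\dot x_j^{l_1})_{j\le n}=\tau\sum_{l\in I}\Theta_l\dot b^l,\qquad\Theta_l=\Big(\frac{\partial x_j^{l_1}}{\partial x_j^l}\operatorname{diag}\varphi'(h_j^l)\Big)_{j\le n}\in\mathbb R^{nN\times N}.
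$$
By (18), the Jacobians here equal $\mathbf 1+o(1)$ in operator norm. Let $A=m^{-1}\sum_{l\in I}\Theta_l\Theta_l^T$. Up to $o(1)$ in operator norm, its $(j,j')$ block is diagonal, with diagonal $m^{-1}\sum_{l\in I}\varphi'(h_j^l)\varphi'(h_{j'}^l)$.

For $l\in I$ we have
$$
|h_j^l-G_0^lx_j^0-b_0^l|_N\le3M\tau+2\Delta_l,
$$
and the average of the right-hand side over $I$ is $o(1)$. By Lemma 3, the diagonal is therefore within $o(1)$ of the constant $H_{jj'}$ in the norm $|\cdot|_N$. Thus $\|A-H\otimes\mathbf 1\|_F^2=o(N)$, and all but $o(N)$ eigenvalues of $A$ exceed $\mu/2$.

Consider those $v\in\mathbb R^N$ for which $\bar v=(v,0,\dots,0)$ lies in the span of the eigenvectors with eigenvalue above $\mu/2$. This imposes $o(N)$ linear conditions. Set
$$
\dot b^l=\frac{\Theta_l^TA^+\bar v}{\tau m}\quad(l\in I),\qquad\dot b^l=0\quad(l\notin I).
$$
Then $\dot x_1^{l_1}=v$, and $\dot x_j^{l_1}=0$ for $j\ne1$. For $l\in I$ we have $|\dot b^l|\le C|v|/(\tau m)$ and $|\dot x_j^l|\le C|v|$.

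We also require each $\dot x_j^{l-1}$, $l\in I$, to be orthogonal to the right singular vectors of $G^l-G_0^l$ with singular value above one. These are at most $nL^{0.498}$ further conditions, and they give
$$
|\dot h_j^l|\le|\dot b^l|+4|\dot x_j^{l-1}|\le\frac{C|v|}{\tau m}\qquad(l\in I). \tag{20}
$$

*Step 3: choice of the signal.* By (4), $\mathcal R(\theta)\le L^{2.498}=o(N)$. Apply Theorem 1 with zero gates for $l\le l_1$ and the gates of example $1$ afterwards. Write $v^l=J_lv$ and $g^l=G^lv^{l-1}$. Then $|g^l|\le K|v|$ on the subspace it provides.

Impose also the conditions of Step 2, and (11) for $l\ge l_1$. A subspace of dimension at least $N/2$ remains.

Draw $v$ from the standard Gaussian law on this subspace. Each coordinate of a linear image of $v$ has variance at most the squared norm of the map. By (20), Markov's inequality and a rescaling, there is a $v$ in the subspace with $|v|_N=1$ and
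$$
\frac1L\sum_{l>l_1}\langle(g^l)^8\rangle\le C,\qquad\sum_j\sum_{l\in I}\langle(\dot h_j^l)^4\rangle\le\frac{Cm}{(\tau m)^4}. \tag{21}
$$

*Step 4: the second variation.* Let $s=L^{0.489}$. Complete the direction by setting $\dot G^l=0$ for $l\le l_1$, and
$$
\dot G^l=-\frac{s\tau}{N\rho}\,\delta_1^l(v^{l-1})^T\quad(l>l_1),\qquad\dot V=-\frac{s}{\sqrt N\rho}\,r_1(v^L)^T .
$$
As in Theorem 2, all $\dot f_j$ vanish. After layer $l_1$ only example $1$ moves to first order, with $\dot x_1^l=v^l$ and $\dot h_1^l=g^l$. The length of the direction satisfies
$$
|\dot\theta|^2\le CL/m+s^2K^2\le2s^2K^2 .
$$

The first two terms of (16) sum to at most $-2s\rho/K^2$. By (19) and (21), the layers of $I$ contribute at most $C\rho Lm^{-3/2}=o(s\rho)$ to the third term. The later layers contribute
$$
Q=\tau\sum_{l>l_1}\big\langle p_1^l\,\varphi''(h_1^l)(g^l)^2\big\rangle .
$$
Appendix B proves that
$$
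|Q|\le L^{0.488}\rho. \tag{22}
$$
Hence $\ddot E\le-s\rho/K^2$, and
$$
\frac{\ddot E}{|\dot\theta|^2}\le-\frac{\rho}{2K^4s}\le-L^{-0.49}\rho .
$$
Together with (19), this gives (15). ∎

## VI. Comment on the assumptions

The following examples use a scalar output and the square loss $\frac12(f_j-y_j)^2$.

*The order $\lambda$ in (12) cannot be improved.* Take $\phi=0$, $\theta_0=0$, one unit input and a label $y>\lambda$. The global minimum has $f=y-\lambda$.

*Isometry is needed.* As in [1], give the skip connection a strength $a$, so that $x^l=ax^{l-1}+\phi(h^l)$, and suppose $0\le a<1$. Let $\phi=\tanh$, $\theta_0=0$ and $\sum_jy_j=0$. Near the origin,
$$
E(\theta)=E(0)-a^L\,VU\sum_jy_j\xi_j+O(|\theta|^3).
$$
The zero network is thus a strict local minimum of $F$ whenever $a^L|\sum_jy_j\xi_j|<\lambda$. For any fixed $\lambda$ this happens at large depth, whatever the width.

*Perfect isometry is not enough for arbitrary data.* In model (14), center the penalty at zero. Take data with $\sum_jy_j=0$ and $\sum_jy_j\xi_j=0$, such as XOR. Near the origin, $f$ is affine in $\xi$ up to $O(|\theta|^4)$, so
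$$
E(\theta)=E(0)+\tfrac12\sum_jf_j^2+O(|\theta|^4).
$$
The zero network is again a strict local minimum, for every $\lambda>0$. Theorem 4 therefore uses both sides of the $1/(NL)$ scaling. The initial weights are small enough to preserve isometry, and large enough for the gates to tell the inputs apart.

## VII. Synopsis and discussion

In a wide ResNet initialized as in [1], most directions of the Jacobian stay well conditioned under every update of small effective rank. For smooth activation functions, these directions convert training error into negative curvature. With linearly independent inputs and condition (8), this excludes bad local minima of the regularized loss throughout parameter space. For very deep tanh networks, it proves that regularized gradient descent fits any fixed data set with distinct inputs, up to an error that vanishes with depth.

Several questions remain open. We have not bounded the number of gradient steps, since the discarded directions may be badly conditioned. Without a penalty, Theorem 2 shows that critical points with nonzero residual in its region are strict saddles, but we have not excluded that training leaves this region. ReLU is covered by Theorem 1 and Proposition 1 only. The depths required in Theorem 4 are far beyond practical ones, and all our conclusions about the loss concern the training set.

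## Appendix A: Two probabilistic estimates

*Proof of (6).* The Gaussian case is immediate. For the orthogonal case, write a standard Gaussian matrix as $X=OP$. Here $O$ is Haar distributed and independent of $P=(X^TX)^{1/2}$, and $\mathbb EP=m_1\mathbf 1$ by invariance.

We have $N^{-1}\mathbb E\operatorname{Tr}P^2=N$ and $N^{-1}\mathbb E\operatorname{Tr}P^4=N(2N+1)\le3N^2$. Hölder's inequality gives $m_1^2\ge N/3$. By Jensen's inequality, conditionally on $O$,
$$
\mathbb E\,e^{m_1\operatorname{Tr}(OM)}\le\mathbb E\,e^{\operatorname{Tr}(XM)}=e^{\|M\|_F^2/2}.
$$
Rescaling $M$ gives (6). ∎

For Section V, put $T=L^{1/80}$, $Z=L^{1/20}$ and $\omega=(\ln L)/Z$. Define $\chi(g)=\min(g^2,T)$ and
$$
\Psi_1(h,g)=\varphi'(h)\varphi'(g),\qquad\Psi_2(h,g)=\frac{\varphi''(h)\chi(g)}T,\qquad\Psi_3(h,g)=\min\{1,(2-|h|/\omega)_+\}.
$$
These functions take values in $[-1,1]$. The first two have bounded Lipschitz constants, and the third is $(1/\omega)$-Lipschitz.

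**Lemma 3.** *For large $L$, the following holds with probability at least $1-3Le^{-N/2}$. We have $\|G_0^l\|\le3$ for all $l$. Moreover, take any interval $B$ of layers, any $\Psi\in\{\Psi_1,\Psi_2,\Psi_3\}$, any $y,y'$ with $|y|_N,|y'|_N\le L$, and any $t,t'\in[-1,1]$. Then the vector*
$$
\frac1{|B|}\sum_{l\in B}\Psi\big(G_0^ly+tb_0^l,\ G_0^ly'+t'b_0^l\big)
$$
*is within $C\sqrt{\ln L/|B|}$, in the norm $|\cdot|_N$, of its mean computed at fixed $y,y',t,t'$.*

*Proof.* For fixed arguments, the centered vector $X$ has independent coordinates. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1/|B|$. Hence $\mathbb E\,e^{|B|X_i^2/4}\le\sqrt2$, and
$$
\mathbb P(|X|_N^2>u)\le2^{N/2}e^{-N|B|u/4}.
$$

Take a net of mesh $L^{-2}$ for $(y,y',t,t')$, using $|\cdot|_N$ for the vectors. Including the choices of $B$ and $\Psi$, there are at most $e^{C'N\ln L}$ cases. With $u=C''\ln L/|B|$, the union bound has probability at most $e^{-N}$.

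Outside an event of probability $2Le^{-N/2}$, we have $\|G_0^l\|\le3$ and $|b_0^l|_N\le2$ for all $l$. Passing to a net point then changes both the vector and its mean by $O(1/L)$. ∎

## Appendix B: Cancellation across layers

We prove (22), omitting the example index. Recall that $\sum_{l>l_1}|\delta^l|_N^2\le L\rho^2$.

*Truncation and blocks.* Since $0\le g^2-\chi(g)\le g^4/T$, the bound (21) shows that replacing $(g^l)^2$ by $\chi(g^l)$ changes $Q$ by at most $C\sqrt L\rho/T$.

Split $(l_1,L]$ into blocks $B$ of $\nu=\lfloor L^{1/4}\rfloor$ consecutive layers, the last possibly shorter. Put
$$
Q_B=\tau\sum_{l\in B}\langle p^l\varphi''(h^l)\chi(g^l)\rangle,\qquad\delta_B^2=\sum_{l\in B}|\delta^l|_N^2 .
$$
We always have $|Q_B|\le2T\tau\sqrt\nu\,\delta_B$.

Call a block exceptional if it is short or if $\sum_{l\in B}\Delta_l^2>1$. There are at most $\sqrt L$ such blocks. By the Cauchy–Schwarz inequality, together they contribute at most $2TL^{3/8}\rho$.

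Let $B=(k,k+\nu]$ be any other block, so that $\|G^l\|\le4$ on $B$. Put $x=x^k$, $u=v^k$ and $\epsilon_L=L^{-1/8}\sqrt{\ln L}$. For $l\in B$ we have $|x^{l-1}-x|_N\le\nu\tau$ and $|v^{l-1}-u|_N\le K\nu\tau$. Also $\nu^{-1}\sum_{l\in B}\Delta_l\le\nu^{-1/2}$. Hence
$$
\frac1\nu\sum_{l\in B}|h^l-G_0^lx-b_0^l|_N\le C\epsilon_L(1+|x|_N),\qquad\frac1\nu\sum_{l\in B}|g^l-G_0^lu|_N\le C\epsilon_L. \tag{23}
$$

*Case 1: $|x|_N\le Z$.* Define the vectors
$$
a=\frac1\nu\sum_{l\in B}\varphi'(h^l)^2,\qquad w=\frac1\nu\sum_{l\in B}\varphi''(h^l)\chi(g^l).
$$
The function $\Psi_2$ is odd under $(h,g)\mapsto(-h,-g)$, so its Gaussian mean vanishes. Lemma 3 and (23) give
$$
|w|_N\le CT\epsilon_LZ,\qquad|a-\bar a|_N\le C\epsilon_LZ .
$$
Here $\bar a\ge c/Z$ is the mean of $\varphi'^2$ under $\mathcal N(0,1+|x|_N^2)$.

Entrywise we have $|w|\le2T\sqrt a$. The fraction of coordinates with $a_i<\bar a/2$ is at most $(C\epsilon_LZ^2)^2$. Treating these coordinates and the others separately, we get
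$$
|w/\sqrt a|_N\le CT\epsilon_LZ^2 .
$$

Let $p=p^{k+\nu}$. For $l\in B$ we have $|p^l-p|_N\le4\tau\sqrt\nu\,\delta_B$. Therefore
$$
\sqrt\nu\,|p\sqrt a|_N=\Big(\sum_{l\in B}|\varphi'(h^l)p|_N^2\Big)^{1/2}\le(1+4\tau\nu)\delta_B\le2\delta_B .
$$
Replacing $p^l$ by $p$ in $Q_B$, and writing $pw=(p\sqrt a)(w/\sqrt a)$, we obtain
$$
|Q_B|\le\tau\nu|\langle pw\rangle|+4T\tau^2\nu^{3/2}\delta_B\le CT\epsilon_LZ^2\,\tau\sqrt\nu\,\delta_B .
$$

*Case 2: $|x|_N>Z$.* Now most neurons are saturated. If $|h_i^l|\le\ln L$, then $\Psi_3$ equals one at $h_i^l/|x|_N$.

Apply Lemma 3 with $y=x/|x|_N$ and $t=1/|x|_N$. The Gaussian argument has variance at least one, so the mean of $\Psi_3$ is at most $C\omega$. By (23), the fraction of pairs $(l,i)$ in the block with $|h_i^l|\le\ln L$ is at most
$$
C\omega+C\epsilon_L/\omega\le C'\omega .
$$
For all other pairs, $|\varphi''(h_i^l)|\le8L^{-2}$. We use the Cauchy–Schwarz inequality for the first group and (17) for the second:
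$$
|Q_B|\le CT\sqrt\omega\,\tau\sqrt\nu\,\delta_B+40\,T\nu L^{-2}\rho .
$$

*Summation.* Both $\epsilon_LZ^2$ and $\sqrt\omega$ equal $L^{-1/40}\sqrt{\ln L}$. There are at most $L/\nu$ non-exceptional blocks, so over these $\sum_B\tau\sqrt\nu\,\delta_B\le\sqrt L\rho$. Collecting all terms,
$$
|Q|\le C\rho\Big(\frac{\sqrt L}T+TL^{3/8}+TL^{1/2-1/40}\sqrt{\ln L}+\frac TL\Big)\le C\rho\,L^{0.4875}\sqrt{\ln L}.
$$
For large $L$ this proves (22). ∎
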